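# On the Price of Grouping: Prediction and De-biased Inference for the OWL Estimator with a Market Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Ordered-Weighted-LASSO (OWL) is recommended for correlated regressors because it predicts well and because, once de-biased, it yields confidence intervals. We show that these two benefits exclude each other in the basic one-factor design. Let the response depend only on a 'market' variable that has correlation $\rho$ with each of many other variables. Then the best OWL estimator with linear weights asymptotically beats the best LASSO in prediction if and only if $\rho>1/2$, and the ratio of their errors then tends to $((1-\rho)/\rho)^2$. However, every symmetric convex penalty that beats the LASSO by a fixed fraction drives the market coefficient, and its whole de-biased interval, to zero. We find the limiting coverage on both sides of a sharp correlation threshold, and show that no correction based on the residuals restores a short valid interval. We also determine exactly how much correlation an OWL estimator tolerates over all designs.

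JEL classification: C12, C52, C55

Keywords: OWL, LASSO, De-biased estimator, Factor zoo, Phase transition

## 1 Introduction

The OWL estimator (Bondell and Reich, 2008; Figueiredo and Nowak, 2016) adds to the LASSO a term that pulls the magnitudes of the coefficients together. Sun (n.d.) de-biases it with the nodewise LASSO and applies it to the factor zoo. That paper cites good predictive performance as a reason to use OWL. It also proposes the market factor as a test case: a correlation-robust method should measure this factor correctly although it is correlated with many others.

This paper asks whether one tuning can deliver both. When grouping improves prediction, can the de-biased estimator still measure the market factor? We answer the question in the simplest design with a market factor, where all other variables are noisy proxies for the market and have zero coefficients.

First, we compute the optimally tuned prediction errors, with exact constants. Although the truth has a single non-zero coefficient, OWL beats the LASSO as soon as $\rho>1/2$. At $\rho=0.9$ its asymptotic error is 81 times smaller. The gain comes from replacing the market by the average of its proxies. We prove that no symmetric convex penalty, however it is chosen from the data, obtains a gain while retaining the market coefficient.

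Second, we show that de-biasing does not undo the replacement. If $\rho$ is below the ratio of the mean weight to the largest weight, the de-biased interval is valid in any polynomial dimension. Above that ratio, it has nominal coverage only if $p^3\log^2p=o(n)$.

Third, we show that this threshold is the exact worst-case threshold over all designs, and we extend it to any number of true variables. By this measure, the LASSO tolerates more correlation than every other OWL estimator.

**Related literature** Figueiredo and Nowak (2016) give a pairwise condition for two coefficients to be tied. At our penalty levels it requires their correlation to tend to one, whereas the grouping found here is collective and occurs at fixed correlation. Hu and Lu (2019) and Celentano (2019) analyze sorted and symmetric penalties precisely for independent columns. Dalalyan et al. (2017) study the effect of correlation on LASSO prediction. The two forces behind our constants are the noise barrier and the large-signal bias of Bellec (2018).

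A conflict between tuning for prediction and tuning for selection is known for the LASSO (Leng et al., 2006; Meinshausen and Bühlmann, 2006). There it concerns superfluous variables, while here the only true coefficient is lost. Our explicit solutions use the subdifferential geometry of Schneider and Tardivel (2022) and Bogdan et al. (2022). Theorem 2.1 extends the coherence bound $1/(2s-1)$ of Donoho and Elad (2003) and Gribonval and Nielsen (2003), which Cai et al. (2010) showed to be sharp, and it adapts their arguments.

De-biasing is due to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Van de Geer (2019) allows dense nodewise regressions but keeps the smallest eigenvalue of the covariance matrix away from zero, which excludes our design.

Section 2 states the results and Section 3 concludes. All proofs are in Appendix A.

## 2 Model

**Notation** For $u,v\in\mathbb R^n$, let $\langle u,v\rangle=u'v/n$ and $\|u\|_n^2=\langle u,u\rangle$. The columns of the $n\times p$ matrix $X$ are $X_1,\dots,X_p$. The ordered magnitudes of $\beta$ are $|\beta|_{[1]}\ge\dots\ge|\beta|_{[p]}$. The standard normal distribution function is $\Phi$. Positive constants $c,C$ do not depend on $n,p$ and may change between lines.

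### 2.1 The correlation tolerated by the OWL estimator

Let $y=X\beta^0+\epsilon$ and consider

$$\hat\beta\in\arg\min_\beta\ \tfrac12\|y-X\beta\|_n^2+P(\beta).\tag{1}$$

A finite convex penalty $P$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. The OWL penalty is $\Omega(\beta)=\sum_j\omega_j|\beta|_{[j]}$, with $\omega_1\ge\dots\ge\omega_p\ge0$. Write $W_k=\omega_1+\dots+\omega_k$ and $\bar\omega=W_p/p$. The *linear weights* used by Sun are

$$\omega_j=\lambda_1+\lambda_2(p-j),\qquad\lambda_1,\lambda_2\ge0.\tag{2}$$

They satisfy $\bar\omega\le\omega_1\le2\bar\omega$, and $\lambda_2=0$ gives the LASSO.

For general weights and a sparsity level $s$ with $0<W_s\le W_p/2$, define

$$\underline\omega=\frac{W_p-W_s}{p-s},\qquad\kappa=\frac{W_s}{\underline\omega},\qquad\mu^*=\frac1{s-1+\kappa}.$$

Call a design *$\mu$-coherent* if $\|X_j\|_n=1$ and $|\langle X_i,X_j\rangle|\le\mu$ for all $i\ne j$.

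**Theorem 2.1** (Correlation threshold)**.**

1. *Let $\mu<\mu^*$, let $X$ be $\mu$-coherent, and let $\beta^0$ have at most $s$ non-zero entries. If $\|X'\epsilon/n\|_\infty\le(1-\mu/\mu^*)\underline\omega/4$, then every OWL solution satisfies*
$$\|\hat\beta-\beta^0\|_1\le\frac{5\kappa\omega_1}{1-\mu/\mu^*}.$$
2. *Let $\mu^*<\mu\le1$ and $n\ge p$. There is a $\mu$-coherent design on which, for every $y$ and every positive multiple of the weights, every OWL solution satisfies $\min_{j\le s}\hat\beta_j\le\max_{j>s}|\hat\beta_j|$. Hence, if the first $s$ entries of $\beta^0$ equal $b>0$ and the rest vanish, then $\|\hat\beta-\beta^0\|_\infty\ge b/2$.*

Proof: see Appendix A.2.

**Remark 1** We have $\mu^*\le1/(2s-1)$, with equality only for the LASSO. For fixed $s$ and $p\to\infty$, linear weights with $\lambda_1=0$ give $\mu^*\to1/(3s-1)$, and the SLOPE weights of Bogdan et al. (2015) give $\mu^*\asymp1/\sqrt{\log p}$. For $s=1$ the threshold is $\underline\omega/\omega_1$. For large $p$ the least favourable correlations are then essentially those of the design we study next.

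### 2.2 Prediction error and the choice of penalty parameters

**Assumption 1** (Market factor and proxies)**.** *Fix $\rho\in(0,1)$, $\sigma>0$ and $b>0$, and put $\tau=\sqrt{1-\rho^2}$. The vectors $X_1,U_2,\dots,U_p,\epsilon/\sigma$ are independent $N(0,I_n)$, and*

$$X_j=\rho X_1+\tau U_j\quad(j\ge2),\qquad y=bX_1+\epsilon.$$

*Moreover $n,p\to\infty$ with $p\le n^K$ for a fixed $K\ge1$.*

We call $X_1$ the market. Define the prediction error and the noise level by

$$L(\hat\beta)=\|X(\hat\beta-\beta^0)\|_n^2,\qquad\xi=\sigma\tau\sqrt{\frac{2\log p}{n}}.$$

**Theorem 2.2** (The gain from grouping and its price)**.** *Let Assumption 1 hold and let $p\xi^2\to\infty$, as is the case when $p\ge cn$.*

1. *For the weights (2), in probability,*
$$\inf_{\lambda_1\ge0,\ \lambda_2=0}\frac{L(\hat\beta)}{\xi^2}\to\frac1{(1-\rho)^2},\qquad\inf_{\lambda_1,\lambda_2\ge0}\frac{L(\hat\beta)}{\xi^2}\to\frac1{\max(\rho,1-\rho)^2}.\tag{3}$$
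2. *Fix $\eta\in(0,1)$. With probability tending to one, the following holds simultaneously for all symmetric convex penalties and all solutions of (1). If*
$$L(\hat\beta)\le(1-\eta)\frac{\xi^2}{(1-\rho)^2},\tag{4}$$
*then $|\hat\beta_1|\le p^{-\eta/2}$. For the weights (2), inequality (4) also forces $\bar\omega<\rho\,\omega_1$.*

Proof: see Appendix A.4.

**Remark 2** The constants have a simple explanation. Call the inner product of a variable with the residual its *score*. If the market has score $q$, then the error is about $q^2$, a typical proxy has score $\rho q$, and the luckiest proxy has score $\rho q+\xi$. Keeping the market in first place requires $q\ge\rho q+\xi$, that is, $q\ge\xi/(1-\rho)$. If all coefficients are tied instead, then $\rho q=\bar\omega$, and we need only $\rho q+\xi\le\omega_1\le2\bar\omega$. This permits $q=\xi/\rho$.

**Remark 3** Part 2 covers SLOPE, the elastic net and every data-driven tuning rule. The rule in Sun's Proposition 2.1 has $\bar\omega/\omega_1\to1$, so in this design it gives no first-order gain over the LASSO.

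### 2.3 Inference on the de-biased OWL estimator

Let $\hat\gamma$ minimize $\frac12\|X_1-X_{-1}\gamma\|_n^2+\nu\|\gamma\|_1$, with the usual deterministic nodewise penalty $\nu\asymp\sqrt{\log p/n}$. Put $z=X_1-X_{-1}\hat\gamma$, $D=\langle z,X_1\rangle$ and $\hat r=y-X\hat\beta$. Sun's de-biased estimator and interval for the market are

$$\hat b=\hat\beta_1+\frac{\langle z,\hat r\rangle}{D},\qquad\mathrm{CI}=\hat b\pm c_\alpha\frac{\hat\sigma\|z\|_n}{\sqrt n\,D},\qquad\hat\sigma^2=\frac{\sum_iz_i^2\hat r_i^2}{\sum_iz_i^2},\tag{5}$$

where $c_\alpha=\Phi^{-1}(1-\alpha/2)$.

**Corollary 2.1.** *In part 2 of Theorem 2.2, inequality (4) also implies that every point of $\mathrm{CI}$ has magnitude at most $p^{-\eta/2}+C\xi$. Hence, however the symmetric convex penalty is selected,*

$$\mathbb P\big(\text{(4) holds and }b\in\mathrm{CI}\big)\to0.$$

Proof: see Appendix A.5.

Coverage is in fact lost at much smaller $p$.

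**Assumption 2** (Tuning)**.** *The weights are deterministic and of the form (2), with $\omega_1/\xi\to A\in(0,\infty)$ and $\bar\omega/\omega_1\to\rho^*\in[1/2,1]$.*

Note that $\rho^*$ is the limit of the threshold $\mu^*$ for $s=1$.

**Theorem 2.3** (Limiting coverage)**.** *Let Assumptions 1 and 2 hold with $A|\rho-\rho^*|>1$.*

1. *If $\rho<\rho^*$, then $\mathbb P(b\in\mathrm{CI})\to1-\alpha$.*
2. *If $\rho>\rho^*$, then*
$$\mathbb P(b\in\mathrm{CI})=\Phi(c_\alpha-\chi_n)-\Phi(-c_\alpha-\chi_n)+o(1),\qquad\chi_n=\frac{\rho(\rho-\rho^*)}{\sigma\tau^3}\sqrt n\,p^{3/2}\nu\,\omega_1.\tag{6}$$
*If in addition $p\xi\to\infty$, then $\hat b\to0$ in probability.*

Proof: see Appendix A.5.

**Remark 4** Since $\chi_n\asymp p^{3/2}\log p/\sqrt n$, coverage in part 2 already tends to zero at $p=n^{1/3}$. At that size the usual sparsity conditions hold even for fully dense vectors. What fails is the eigenvalue bound used in Sun's proof: here the smallest eigenvalue of the covariance matrix is $O(1/p)$, although no pairwise correlation exceeds $\rho$.

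One might hope to repair (5) with a different nodewise estimator or a nonlinear correction. All such intervals have the form $\hat\beta_1+I(X,\hat r)$ for an interval-valued function $I$.

**Proposition 2.1** (Limits of residual-based corrections)**.** *Let Assumptions 1 and 2 hold with $\rho>\rho^*$, $A(1-\rho^*)>1$ and $p\xi\to\infty$. Let $\alpha<1/2$, and suppose $\hat\beta_1+I(X,\hat r)$ has asymptotic coverage at least $1-\alpha$, uniformly over $b\in[1,2]$. Then, at $b=1$ and for some $c>0$,*

$$\liminf\ \mathbb P\Big(\mathrm{length}(I)\ge c\min\{1,\sqrt{p/n}\}\Big)\ge\tfrac12-\alpha.$$

Proof: see Appendix A.6.

For $p\ge n$ such an interval cannot shrink at all. On the same family of models, the de-biased LASSO with $A(1-\rho)>1$ is valid and has length $O_p(n^{-1/2})$, by Theorem 2.3 and Lemma 4 below.

## 3 Concluding remarks

In the one-factor design, OWL is robust to correlation as a predictor: its advantage over the LASSO is unbounded as $\rho\to1$. This advantage requires giving up the market coefficient, and residual-based de-biasing cannot recover it at a useful rate. Good predictive performance is therefore not evidence that the de-biased intervals are reliable.

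Theorem 2.1 holds for all designs and covers general weights and sparsity levels. The other results concern in-sample prediction, Gaussian data, equal loadings and one true factor. They make no claim about any particular data set, and Theorem 2.3 does not cover the critical case $\rho=\rho^*$.

## References

Bellec, P. C. (2018): "The noise barrier and the large signal bias of the Lasso and other convex estimators," arXiv:1804.01230.

Bogdan, M., E. van den Berg, C. Sabatti, W. Su, and E. J. Candès (2015): "SLOPE—adaptive variable selection via convex optimization," *Annals of Applied Statistics*, 9.

Bogdan, M., X. Dupuis, P. Graczyk, B. Kołodziejek, T. Skalski, P. Tardivel, and M. Wilczyński (2022): "Pattern recovery by SLOPE," arXiv:2203.12086.

Bondell, H. D. and B. J. Reich (2008): "Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR," *Biometrics*, 64.

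Cai, T. T., L. Wang, and G. Xu (2010): "Stable recovery of sparse signals and an oracle inequality," *IEEE Transactions on Information Theory*, 56.

Celentano, M. (2019): "Approximate separability of symmetrically penalized least squares in high dimensions," arXiv:1906.10319.

Dalalyan, A. S., M. Hebiri, and J. Lederer (2017): "On the prediction performance of the Lasso," *Bernoulli*, 23.

Donoho, D. L. and M. Elad (2003): "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization," *PNAS*, 100.

Figueiredo, M. and R. Nowak (2016): "Ordered weighted $\ell_1$ regularized regression with strongly correlated covariates: theoretical aspects," *AISTATS*.

Gribonval, R. and M. Nielsen (2003): "Sparse representations in unions of bases," *IEEE Transactions on Information Theory*, 49.

Hu, H. and Y. M. Lu (2019): "Asymptotics and optimal designs of SLOPE for sparse linear regression," arXiv:1903.11582.

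Javanmard, A. and A. Montanari (2014): "Confidence intervals and hypothesis testing for high-dimensional regression," *Journal of Machine Learning Research*, 15.

Leng, C., Y. Lin, and G. Wahba (2006): "A note on the Lasso and related procedures in model selection," *Statistica Sinica*, 16.

Meinshausen, N. and P. Bühlmann (2006): "High-dimensional graphs and variable selection with the Lasso," *Annals of Statistics*, 34.

Schneider, U. and P. Tardivel (2022): "The geometry of uniqueness, sparsity and clustering in penalized estimation," *Journal of Machine Learning Research*, 23.

Sun, C. (n.d.): "On the inference of a LASSO-type estimator with highly correlated variables," working paper, Bayes Business School.

van de Geer, S. (2019): "On the asymptotic variance of the debiased Lasso," *Electronic Journal of Statistics*, 13.

van de Geer, S., P. Bühlmann, Y. Ritov, and R. Dezeure (2014): "On asymptotically optimal confidence regions and tests for high-dimensional models," *Annals of Statistics*, 42.

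Vershynin, R. (2018): *High-Dimensional Probability*, Cambridge University Press.

Zhang, C.-H. and S. S. Zhang (2014): "Confidence intervals for low dimensional parameters in high dimensional linear models," *Journal of the Royal Statistical Society, Series B*, 76.

## A Technical proofs

### A.1 Optimality conditions

Write $g_j=\langle X_j,\hat r\rangle$ for the scores. A vector $\hat\beta$ solves (1) if and only if $g\in\partial P(\hat\beta)$. By strict convexity of the loss in $X\beta$, all solutions share the same fit and the same scores.

**Lemma 1.** *(a) For a symmetric convex penalty, $g_j\hat\beta_j\ge0$, and $|g_j|>|g_i|$ implies $|\hat\beta_j|\ge|\hat\beta_i|$.*

*(b) A vector $\hat\beta$ is an OWL solution if and only if $g'\hat\beta=\Omega(\hat\beta)$ and*

$$\sum_{j\in J}|g_j|\le W_{|J|}\quad\text{for every }J\subset\{1,\dots,p\}.\tag{A.1}$$

*In that case every level set $\{j:|\hat\beta_j|>t\}$, $t\ge0$, is tight, meaning that it gives equality in (A.1).*

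*Proof.* (a) For a signed permutation $\Pi$, the subgradient inequality gives $g'\Pi\hat\beta\le g'\hat\beta$. A sign change yields $g_j\hat\beta_j\ge0$. A signed transposition then yields $(|g_j|-|g_i|)(|\hat\beta_j|-|\hat\beta_i|)\ge0$.

(b) Since $\Omega$ is sublinear, $g\in\partial\Omega(\hat\beta)$ means that $g'\beta\le\Omega(\beta)$ for all $\beta$, with equality at $\hat\beta$. With $J_t=\{j:|\beta_j|>t\}$,

$$\Omega(\beta)=\int_0^\infty W_{|J_t|}\,dt,\qquad\sum_j|g_j\beta_j|=\int_0^\infty\sum_{j\in J_t}|g_j|\,dt.$$

Both claims follow, since $J_t$ is piecewise constant and right-continuous in $t$. □

### A.2 Proof of Theorem 2.1

**Part 1.** Put $\Delta=\hat\beta-\beta^0$ and $e=\|X'\epsilon/n\|_\infty$. Relabel so that $|\beta^0_j|$ is non-increasing. By the rearrangement inequality, averaged over permutations of the last $p-s$ weights,

$$\Omega(\hat\beta)\ge\sum_{j\le s}\omega_j|\hat\beta_j|+\underline\omega\sum_{j>s}|\hat\beta_j|\ge\Omega(\beta^0)-W_s\|\Delta\|_\infty+\underline\omega\big(\|\Delta\|_1-s\|\Delta\|_\infty\big).$$

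Comparing objective values gives $\Omega(\hat\beta)-\Omega(\beta^0)\le e\|\Delta\|_1$. Hence

$$(1-e/\underline\omega)\|\Delta\|_1\le(s+\kappa)\|\Delta\|_\infty.$$

The entries of $X'X\Delta/n=X'\epsilon/n-g$ are bounded by $e+\omega_1$, so coherence gives

$$(1+\mu)\|\Delta\|_\infty\le e+\omega_1+\mu\|\Delta\|_1.$$

Combining the two inequalities,

$$\big[1-\mu/\mu^*-(1+\mu)e/\underline\omega\big]\|\Delta\|_1\le(s+\kappa)(\omega_1+e).$$

The bracket is at least $(1-\mu/\mu^*)/2$. The right side is at most $5\kappa\omega_1/2$, because $s\le\kappa$ and $e\le\omega_1/4$.

**Part 2.** Put $\ell=p-s$. Then $s\le\kappa\le\ell$, and $\ell\ge2$ because $\mu^*<1$. For $0<\kappa'\le\kappa$ set

$$\mu'=\frac1{s-1+\kappa'},\qquad\mu''=\frac{s\mu'\ell/\kappa'-1}{\ell-1}.$$

Let $\Sigma$ have unit diagonal. Let its off-diagonal entries be $-\mu'$ within the first $s$ variables, $\mu''$ within the last $\ell$, and $\mu'$ between the two blocks.

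At $\kappa'=\kappa$ we have $\mu'=\mu^*$. Also $\mu''\le\mu^*$ because $s\le\kappa$, and $\mu''\ge-\mu^*$ is equivalent to $(\ell-\kappa)(1+s/\kappa)\ge0$. We can therefore fix $\kappa'<\kappa$ so that $\mu'<\mu$ and $|\mu''|<\mu$.

Direct calculation shows that $v=(\mathbf 1_s,-(\kappa'/\ell)\mathbf 1_\ell)$ satisfies $\Sigma v=0$. On vectors summing to zero within each block, the eigenvalues of $\Sigma$ are $1+\mu'$ and $1-\mu''$. On the block-constant vectors, $\Sigma$ has one zero eigenvalue and trace $\mu'\kappa'+s\mu'\ell/\kappa'>0$. So $\Sigma$ is positive semidefinite, and $\Sigma=X'X/n$ for a $\mu$-coherent $X$ with $Xv=0$.

Suppose $\min_{j\le s}\hat\beta_j>\max_{j>s}|\hat\beta_j|$. For small $t>0$, the vector $\hat\beta-tv$ has the same fit and its first $s$ entries remain the largest. Therefore

$$\Omega(\hat\beta-tv)\le\Omega(\hat\beta)-tW_s+t\kappa'\underline\omega<\Omega(\hat\beta),$$

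which contradicts optimality. □

### A.3 Auxiliary results under Assumption 1

From now on we work on events that depend only on $(X,\epsilon)$ and have probability tending to one. On them, all $O(\cdot)$ and $o(\cdot)$ bounds are uniform in $j$, in the estimator considered, and in $b$ over compact subsets of $(0,\infty)$. Define

$$Z=(X_1,U_2,\dots,U_p),\quad G=Z'Z/n,\quad e_j=\tau\langle U_j,\epsilon\rangle,\quad\bar U=\frac1{p-1}\sum_{j\ge2}U_j.$$

**Lemma 2.** *With probability tending to one:*

*(a) $\max_{j,k}|(G-I)_{jk}|\le C\xi$, $\|\epsilon\|_n\to\sigma$ and $\langle X_1,\epsilon\rangle=o(\xi)$.*

*(b) $\max_j|e_j|\le(1+o(1))\xi$ and $\sum_j|e_j|=o(p\xi)$. For fixed $a\in(0,1)$, the mean of the $\lceil p^a\rceil$ largest values of $e_j$ is $(\sqrt{1-a}+o(1))\xi$. The same holds for $-e_j$ and for $|e_j|$.*

*(c) $\|\bar U\|_n^2\le2/p$ and $|\langle X_1,\bar U\rangle|+\max_j|\langle U_j,\bar U\rangle|\le C/p+o(\xi)$.*

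*(d) If $p\xi=O(1)$, then $\|G-I\|_{\rm op}=o(1)$, and $\|u-Gu\|_\infty=o(\|Gu\|_\infty)$ uniformly in $u\in\mathbb R^p$.*

*Proof.* Part (a) follows from Bernstein's inequality and a union bound, together with $n^{-1/2}=o(\xi)$.

For (b), given $\epsilon$ we have $e_j=\tau\|\epsilon\|_nN_j/\sqrt n$ with independent standard normal $N_j$. This gives the first two claims. For $a'\in(a,1)$, the number of $N_j$ above $\sqrt{2(1-a')\log p}$ is binomial with mean $p^{a'-o(1)}$, which gives the lower bounds. For $t=\sqrt{2(1-a)\log p}$ we have $\mathbb E\sum_j(|N_j|-t)_+\le p^a$, which gives the upper bounds.

In (c), $n(p-1)\|\bar U\|_n^2$ is $\chi^2_n$. Given $U_j$, the variable $\langle U_j,\bar U\rangle-\|U_j\|_n^2/(p-1)$ is centred normal with variance at most $\|U_j\|_n^2/(n(p-1))$. Apply a union bound, and treat $\langle X_1,\bar U\rangle$ in the same way.

In (d), $p=o(\sqrt n)$. The bound $\|G-I\|_{\rm op}\le C\sqrt{p/n}$ (Vershynin, 2018, Theorem 4.6.1) gives $\|(G-I)u\|_\infty\le Cpn^{-1/2}\|u\|_\infty=o(\|u\|_\infty)$. □

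Write $q=g_1$ and $d=X(\beta^0-\hat\beta)$, so that $\hat r=\epsilon+d$ and $L=\|d\|_n^2$. We use repeatedly that

$$g_j=\rho q+e_j+\tau\langle U_j,d\rangle\qquad(j\ge2),\tag{A.2}$$

$$d=Zu,\qquad u_1=b-\hat\beta_1-\rho\sum_{j\ge2}\hat\beta_j,\qquad u_j=-\tau\hat\beta_j\quad(j\ge2).\tag{A.3}$$

**Lemma 3.** *Let Assumption 2 hold.*

*(a) If $A(\rho^*-\rho)>1$, then the OWL solution is unique, is supported on $\{1\}$, and has $\|d\|_n=(A+o(1))\xi$.*

*(b) If $\rho>\rho^*$, $A(1-\rho^*)>1$ and $p\xi\to\infty$, then the unique OWL solution is $(m/p)\mathbf 1$, where*

$$m=\frac{\langle\bar X,y\rangle-\bar\omega}{\|\bar X\|_n^2}\to\frac b\rho,\qquad\bar X=\frac{X\mathbf 1}p.$$

*Moreover $\|d\|_n=(A\rho^*/\rho+o(1))\xi+O(p^{-1/2})$.*

*Proof.* (a) Consider $(t,0,\dots,0)$ with $t=(\langle X_1,y\rangle-\omega_1)/\|X_1\|_n^2\to b$. Then $q=\omega_1$ and $d=(b-t)X_1$, with $b-t=(A+o(1))\xi$. By (A.2),

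$$\max_{j\ge2}|g_j|\le(\rho A+1+o(1))\xi<\frac{W_p-\omega_1}{p-1},$$

because the right side is $(\rho^*A+o(1))\xi$. So (A.1) holds and $\{1\}$ is the only non-empty tight set. Lemma 1 gives optimality and uniqueness.

(b) We have $\bar X=\bar\rho X_1+\bar\tau\bar U$, with $\bar\rho=\rho+(1-\rho)/p$ and $\bar\tau=\tau(1-1/p)$. This gives $m\to b/\rho$. For the proposed solution the mean score is $\langle\bar X,\hat r\rangle=\bar\omega$, and $d=\theta X_1-m\bar\tau\bar U$ with $\theta=b-m\bar\rho\to0$.

By Lemma 2, $\max_j|\langle U_j,d\rangle|=o(\xi)$. Averaging the scores and using (A.2) gives $\bar\omega=\bar\rho q+o(\xi)$. Hence

$$q=\bar\omega/\rho+o(\xi),\qquad g_j=\bar\omega+e_j+o(\xi)\quad(j\ge2).$$

Also $q=\langle X_1,\epsilon+d\rangle$ yields $\theta=q+o(\xi)$, which proves the formula for $\|d\|_n$.

Put $h=\omega_1-\bar\omega=(A(1-\rho^*)+o(1))\xi$. The two strict inequalities in the hypothesis give a constant $c\in(0,1/2)$ with

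$$\max_{j\ge1}|g_j-\bar\omega|\le(1-c)h,\qquad\sum_{j\ge1}|g_j-\bar\omega|=o(ph).$$

All scores are positive, since $h\le\bar\omega$. Let $|J|=k$ with $1\le k<p$. The deviations $g_j-\bar\omega$ sum to zero, so

$$\sum_{j\in J}(g_j-\bar\omega)\le\min\big\{(1-c)h\min(k,p-k),\ o(ph)\big\}<h\,\frac{k(p-k)}{p-1}=W_k-k\bar\omega.$$

For the strict inequality, use the first bound when $\min(k,p-k)\le cp$ and the second otherwise. Thus (A.1) holds and the full set is the only non-empty tight set. Lemma 1 again gives optimality and uniqueness. □

**Lemma 4.** *(a) $\|z\|_n\le C(\xi+p^{-1/2})$ and $D\ge\nu$.*

*(b) If $p\xi=O(1)$, then $\langle X_j,z\rangle=\nu$ for all $j\ge2$, and $\|z\|_n^2=(1+o(1))\tau^2/(\rho^2p)$.*

*(c) $N=\sqrt n\langle z,\epsilon\rangle/(\sigma\|z\|_n)$ is standard normal, and $\hat\sigma\to\sigma$ uniformly over estimators with $L\le C\xi$.*

*Proof.* (a) The nodewise optimality conditions are $\langle X_j,z\rangle\in\nu\,\partial|\hat\gamma_j|$. They give $z\ne0$ and $D=\|z\|_n^2+\nu\|\hat\gamma\|_1$. Averaging them over $j\ge2$ gives $\rho D\le\nu+\|\bar U\|_n\|z\|_n$.

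Also $D=\|X_1\|_n^2-\sum_j\hat\gamma_j\langle X_1,X_j\rangle$, so Lemma 2(a) implies $\rho\|\hat\gamma\|_1\ge1-C\xi-D$. Together,

$$\rho\|z\|_n^2\le\|\bar U\|_n\|z\|_n+\nu(C\xi+D).$$

Since $D\le2\|z\|_n$, the bound on $\|z\|_n$ follows. Then $D\to0$, so $\|\hat\gamma\|_1\ge1$ eventually, and $D\ge\nu$.

(b) Write $z=Zw$ with $w=(1-\rho\sum_j\hat\gamma_j,\,-\tau\hat\gamma)$. The entries of $Gw$ are $D$ and $(\langle X_j,z\rangle-\rho D)/\tau$. By Lemma 2(d), $w_1=O(D+\nu)$ and

$$\tau^2\hat\gamma_j+\langle X_j,z\rangle=\rho D+o(D+\nu).$$

By the optimality conditions, $\tau^2\hat\gamma_j$ is the right side soft-thresholded at $\nu$. Thus $\tau^2\hat\gamma_j=(\rho D-\nu)_++o(D+\nu)$, and

$$1=w_1+\rho\sum_j\hat\gamma_j=\rho\tau^{-2}(p-1)(\rho D-\nu)_++o(pD+p\nu).$$

As $p\nu=O(1)$, this forces $pD=O(1)$, and then $p\hat\gamma_j\to1/\rho$ uniformly in $j$. So all $\hat\gamma_j$ are positive. Finally $\|z\|_n^2=(1+o(1))\|w\|_2^2$, which gives the stated value.

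(c) The vector $z$ depends only on $X$, so $N$ is standard normal. Replacing $X$ by $OX$, for an orthogonal matrix $O$, preserves its law and replaces $z$ by $Oz$. Hence the direction of $z$ is uniform on the sphere, and $\pi_i=z_i^2/\sum_lz_l^2$ satisfies $\max_i\pi_i\le C\log n/n$.

Given $X$, the sum $\sum_i\pi_i\epsilon_i^2$ has mean $\sigma^2$ and variance at most $2\sigma^4\max_i\pi_i$. Also $\sum_i\pi_id_i^2\le CL\log n\to0$. The triangle inequality gives $\hat\sigma\to\sigma$. □

### A.4 Proof of Theorem 2.2

**Step 1: upper bounds.** For the LASSO, apply Lemma 3(a) with $\rho^*=1$ and let $A\downarrow1/(1-\rho)$. When $\rho>1/2$, apply Lemma 3(b) with $\lambda_1=0$, so that $\rho^*=1/2$, and let $A\downarrow2$. Since $p^{-1/2}=o(\xi)$, both upper bounds in (3) follow.

**Step 2: a gain erases the market.** Consider any symmetric convex penalty and any solution satisfying (4). By Lemma 2(a),

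$$|q|\le\|d\|_n+o(\xi).\tag{A.4}$$

For non-empty $J\subset\{2,\dots,p\}$, any signed average of the $U_j$, $j\in J$, has squared norm at most $|J|^{-1}+C\xi$. By the Cauchy–Schwarz inequality,

$$\frac1{|J|}\sum_{j\in J}|\langle U_j,d\rangle|\le\big(|J|^{-1}+C\xi\big)^{1/2}\|d\|_n.$$

Let $M(a)$ be the mean of the $\lceil p^a\rceil$ largest values among $|g_2|,\dots,|g_p|$. The last display, (A.2) and Lemma 2(b) give, for each fixed $a\in(0,1)$,

$$M(a)=\rho|q|+(\sqrt{1-a}+o(1))\xi.\tag{A.5}$$

For the lower bound in (A.5), use the largest $e_j$ if $q\ge0$ and the smallest otherwise.

By (4) and (A.4), $(1-\rho)|q|\le(\sqrt{1-\eta}+o(1))\xi$. Taking $a=2\eta/3$, we obtain

$$M(a)\ge|q|+c\xi.\tag{A.6}$$

Hence the magnitudes $|g_j|$ that exceed $|q|$ sum to at least $cp^a\xi$. By Lemma 1(a), each corresponding coefficient has magnitude at least $|\hat\beta_1|$, and all products $g_j\hat\beta_j$ are non-negative. Therefore

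$$cp^a\xi\,|\hat\beta_1|\le\sum_jg_j\hat\beta_j=\langle\hat r,bX_1-d\rangle\le b|q|+\|\epsilon\|_n\|d\|_n\le C\xi.$$

So $|\hat\beta_1|\le Cp^{-2\eta/3}\le p^{-\eta/2}$ for large $p$.

**Step 3: the support is large.** Still under (4), let $k$ be the size of the support of $\hat\beta$, and suppose $k\le n^{1/4}$. The vector $u$ in (A.3) has at most $k+1$ non-zero entries, so

$$\|d\|_n^2\ge\|u\|_2^2-C\xi\|u\|_1^2\ge\frac{\|u\|_1^2}{2(k+1)}.$$

Then $\|u\|_1\le Cn^{1/8}\xi\to0$. By (A.3) this gives $\hat\beta_1\to b$, contradicting Step 2. Thus $k>n^{1/4}$.

**Step 4: lower bounds.** Now let the weights be linear, and continue to assume (4). By (A.1), $\omega_1\ge M(a)$ for every $a$. Letting $a\downarrow0$ in (A.5),

$$\omega_1\ge\rho|q|+\xi-o(\xi).\tag{A.7}$$

The support is tight. Hence, whenever $k>\lceil p^a\rceil$,

$$\bar\omega\le\frac{W_k}k\le M(a)+\frac{|q|}k=\rho|q|+(\sqrt{1-a}+o(1))\xi.\tag{A.8}$$

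By Step 3 we may take $a=1/(5K)$. This gives $\omega_1\le2\bar\omega\le C\xi$ and, with (A.7),

$$c\xi\le\omega_1-\frac{W_k}k=\frac{\lambda_2(k-1)}2\le\frac{\omega_1k}p.$$

In particular $\lambda_2>0$, so no LASSO solution satisfies (4). As $\eta$ is arbitrary, the first limit in (3) follows.

The same display gives $k\ge cp$. So (A.8) holds for every $a<1$, and

$$\bar\omega\le\rho|q|+o(\xi).\tag{A.9}$$

By (A.6), $|q|\le\omega_1-c\xi$, and so $\bar\omega<\rho\omega_1$. This completes part 2.

Finally, (A.7), (A.9) and $\omega_1\le2\bar\omega$ give $\rho|q|\ge(1-o(1))\xi$. By (A.4), $L\ge(1-o(1))\xi^2/\rho^2$. Every solution with linear weights either satisfies this bound or violates (4). Letting $\eta\downarrow0$ proves the second limit in (3). □

### A.5 Proofs of Corollary 2.1 and Theorem 2.3

By (5) and Lemma 4, whenever $L\le C\xi$,

$$\sup_{x\in\mathrm{CI}}|x-\hat\beta_1|\le\frac{\|z\|_n}D\Big(\|d\|_n+\frac{\sigma|N|+c_\alpha\hat\sigma}{\sqrt n}\Big)\le C\,\frac{\xi+p^{-1/2}}{\xi}\,(\|d\|_n+\xi).\tag{A.10}$$

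Under (4) and $p\xi^2\to\infty$, the right side is at most $C\xi$. This proves Corollary 2.1.

For Theorem 2.3, substitute $\hat r=\epsilon+(b-\hat\beta_1)X_1-\sum_{j\ge2}\hat\beta_jX_j$ into (5). This shows that $b\in\mathrm{CI}$ if and only if

$$|N-B|\le c_\alpha\frac{\hat\sigma}\sigma,\qquad\text{where}\quad B=\frac{\sqrt n}{\sigma\|z\|_n}\sum_{j\ge2}\langle X_j,z\rangle\hat\beta_j.\tag{A.11}$$

In part 1, Lemma 3(a) gives $B=0$, and Lemma 4(c) finishes the proof. In part 2, by passing to subsequences we may assume that $p\xi$ and $\chi_n$ converge in $[0,\infty]$.

**Case 1: $p\xi\to\infty$.** Here $\chi_n\to\infty$. Lemma 3(b) applies because $A(1-\rho^*)>A(\rho-\rho^*)>1$. Thus $\hat\beta_1=O(1/p)$, and (A.10) is at most $C(\xi+p^{-1/2})^2/\xi\to0$. So $\hat b\to0$ and the coverage tends to zero, as (6) asserts.

**Case 2: $p\xi=O(1)$.** Put $S=\sum_{j\ge2}\hat\beta_j$. By Lemma 4(b),

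$$B=(1+o(1))\frac{\rho\sqrt{np}\,\nu}{\sigma\tau}\,S.\tag{A.12}$$

Take $u$ as in (A.3). The entries of $Gu$ are $q-\langle X_1,\epsilon\rangle$ and $(g_j-\rho q-e_j)/\tau$. They are $O(\xi)$, since no score exceeds $\omega_1$ in magnitude. Lemma 2(d) gives $\|u\|_\infty=O(\xi)$ and

$$\tau^2\hat\beta_j+g_j=\rho q+e_j+o(\xi)\qquad(j\ge2).\tag{A.13}$$

In particular $S=O(p\xi)$ and $L\le Cp\xi^2\le C\xi$, so $\hat\sigma\to\sigma$.

Suppose first that $\hat\beta_1>\max_{j\ge2}|\hat\beta_j|$. Then $\{1\}$ is tight and $q=\omega_1$. Since $A(\rho-\rho^*)>1$, the right side of (A.13) exceeds $\bar\omega$ for every $j\ge2$. No $\hat\beta_j$ is negative, as that would imply $g_j\le0$.

No $\hat\beta_j$ is zero either. Otherwise, tightness of the support and (A.1) would show that the mean of $|g_j|$ over the zero set is at most $\bar\omega$, contradicting (A.13). Thus the full set is tight and $\sum_jg_j=p\bar\omega$. Summing (A.13),

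$$\tau^2S=p\,\omega_1(\rho-\rho^*+o(1)).\tag{A.14}$$

Suppose instead that $\hat\beta_1\le\max_{j\ge2}|\hat\beta_j|=O(\xi)$. Then $\rho S=b-\hat\beta_1-u_1\ge b-O(\xi)$.

If $p\xi\to0$, the second alternative is impossible because $S=O(p\xi)$. So (A.12) and (A.14) give $B=(1+o(1))\chi_n$, and (6) follows from (A.11). If $p\xi$ has a positive limit, then $S\ge c$ under either alternative. Both $B$ and $\chi_n$ then diverge, and (6) again holds. □

### A.6 Proof of Proposition 2.1

Let $Q$ be the orthogonal projection onto the complement of $\bar X$. By Lemma 3(b), with probability tending to one uniformly over $b\in[1,2]$,

$$|\hat\beta_1|\le\frac Cp,\qquad\hat r=bQX_1+Q\epsilon+\frac{\bar\omega\bar X}{\|\bar X\|_n^2}.$$

Since $QX_1=-(\bar\tau/\bar\rho)Q\bar U$, we have $\|QX_1\|_n\le Cp^{-1/2}$. Given $X$, the expression for $\hat r$ is a Gaussian shift in $b$. The laws of $(X,\hat r)$ at $b=1$ and $b=1+t$ are therefore within total variation distance $Ct\sqrt{n/p}+o(1)$.

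Take $t=c_0\min\{1,\sqrt{p/n}\}$, with $c_0\le1$ small enough that this distance is at most $1/2-\alpha+o(1)$. At $b=1$, the interval $I$ contains a point within $C/p$ of $1$ with probability at least $1-\alpha-o(1)$. At $b=1+t$, the same holds with $1+t$ in place of $1$.

Hence, at $b=1$, both events occur with probability at least $1/2-\alpha-o(1)$. On their intersection, the length of $I$ is at least $t-2C/p$. Finally, $p\xi\to\infty$ implies $pt\to\infty$, so this length is eventually at least $t/2$. □
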